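# Gaps above the Minimum Sample Size for Estimation of Binomial Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's method finds the smallest sample size at which a sample proportion has absolute error below $\varepsilon$ with probability above $1-\delta$ for every $p\in[a,b]$. Larger sample sizes may fail this requirement, and we call a maximal run of them a gap. We bound the number of gaps for a fixed interval $[a,b]$, all sufficiently small $\varepsilon$ and all $\delta\le 1/2$. If the interval contains $1/2$, there is at most one gap, and Chen's scan over sample sizes can be replaced by bisection. If $b<1/2$, the largest number of gaps over $\delta$ has order $1/\varepsilon$, and it is asymptotic to $b/(2\varepsilon)$ when $b\le 3/8$. The number of gaps can diverge only if $\varepsilon\ln(1/\delta)$ tends to an explicit constant.

At such confidence levels, the sufficient sample sizes can encode the lattice points under a parabola. When $b$ and $\varepsilon$ are given in binary and $\delta$ in floating point, it follows that counting the gaps is #P-hard and that finding the least conservative sufficient sample size is NP-hard. No hardness is claimed for the minimum sample size itself.

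## 1 Introduction

Let $S$ count the successes in $n$ independent trials with success probability $p$, where $p$ is known to lie in $[a,b]$ and $0\le a<b\le1$. For a margin $\varepsilon$, put
$$E(n,p)=\Pr\{|S/n-p|\ge\varepsilon\},\qquad E(n)=\max_{p\in[a,b]}E(n,p).$$
We call $n$ *sufficient* if $E(n)<\delta$. Chen [1, Theorem 1] proved that the maximum is attained at $a$, at $b$, or at a *breakpoint*, meaning a point where $n(p+\varepsilon)$ or $n(p-\varepsilon)$ is an integer. This makes $E(n)$ exactly computable. He then finds the smallest sufficient size $n_{\min}$ by increasing $n$ one unit at a time.

A size above $n_{\min}$ need not be sufficient. For $[a,b]=[0,1]$ and $\varepsilon=\delta=0.05$, Table 1 of [1] gives $n_{\min}=391$, whereas $E(400,1/2)\approx0.051$. A *gap* is a maximal run of consecutive insufficient sizes above $n_{\min}$. Our subject is the following question.

*How many gaps can there be, and can they be found without examining the sample sizes one after another?*

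The answer depends on the position of $1/2$. Section 2 treats intervals containing $1/2$, where for small margins the scan can be shortened exponentially. Section 3 shows that other intervals can produce order $1/\varepsilon$ gaps, and no more. Section 4 derives computational lower bounds, and Section 5 concludes. All proofs are in the appendices.

We write $\{x\}=x-\lfloor x\rfloor$ and $v=p(1-p)$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. For an integer $k\ge1$, *block $k$* is the set of $n$ with $\lceil2n\varepsilon\rceil=k$. On this block we put $r(n)=k-2n\varepsilon\in[0,1)$.

## 2 Intervals Containing One Half

It is well known that binomial probabilities oscillate with $n$ when $p$ is fixed. Brown, Cai and DasGupta [2] exhibit lucky and unlucky sample sizes for confidence intervals, and Chernick and Liu [3] describe the saw-toothed power of exact tests. The method of [1] was extended to other discrete laws in [4], and [5] optimizes the location of a fixed-width interval for a given sample size. We know of no earlier sharp bound on the number of oscillations that survive maximization over $p$, and of no hardness result for this problem.

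Hoeffding's inequality $E(n)\le2e^{-2n\varepsilon^2}$ shows that there are finitely many gaps. When $1/2$ is a possible value of $p$, much more is true.

**Theorem 1.** *Fix $a<b$ with $1/2\in[a,b]$. There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$.*

*(I) Every size in a later block than that of $n_{\min}$ is sufficient.*

*(II) There is at most one gap. It ends at the last element of the block of $n_{\min}$ and has fewer than $1/(2\varepsilon)$ elements. For each $\varepsilon\le\varepsilon_0$, some $\delta\le1/2$ gives a gap with at least $\lfloor1/(2\varepsilon)\rfloor-1$ elements.*

*(III) The set of all sufficient sizes can be determined with $O(\log(\varepsilon^{-1}\ln(2/\delta)))$ evaluations of $E(n)$.*

Appendix A contains the proof. For comparison, the scan in [1] examines every size up to $n_{\min}$, which has order $\varepsilon^{-2}\ln(2/\delta)$.

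## 3 Intervals Excluding One Half

Since $E(n,p)=E(n,1-p)$, it is enough to consider $b<1/2$.

**Theorem 2.** *Fix $0\le a<b<1/2$. Let $G(\varepsilon,\delta)$ be the number of gaps, and let $G^*(\varepsilon)=\sup_{0<\delta\le1/2}G(\varepsilon,\delta)$.*

*(I) We have*
$$b\min\Big\{\frac12,\frac{4(1-2b)}{\sqrt3}\Big\}\le\liminf_{\varepsilon\to0}\varepsilon G^*(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon G^*(\varepsilon)\le\frac b2 .$$
*In particular, $G^*(\varepsilon)\sim b/(2\varepsilon)$ if $b\le3/8$.*

*(II) If $G(\varepsilon,\delta)\to\infty$ along a sequence with $\varepsilon\to0$ and $\delta\le1/2$, then*
$$\varepsilon\ln\frac1\delta\longrightarrow\frac{3b(1-b)\ln3}{2(1-2b)}.$$

The proof, given in Appendix B, rests on a cancellation. As $n$ moves through a block, the upper tail near $p=b$ shrinks, while the lower tail grows at three times the relative rate. The changes cancel when the upper tail is three times the lower one. What remains of $\ln E(n)$ is a parabola in $n$ minus a multiple of $\{n(b+\varepsilon)\}$, and the two terms have comparable size throughout the block.

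## 4 Complexity of Exact Computation

By tuning $b$, we can prescribe the parabola. A number is in *floating-point form* if it is given as $u2^{-s}$, with the positive integers $u$ and $s$ written in binary.

**Theorem 3.** *Let $a=0$. Given integers $A\ge M\ge1$ in binary, one can compute in polynomial time rationals $\varepsilon\in(0,1/2)$ and $b\in(1/4,1/3)$, floating-point numbers $\delta_{A-1}<\delta_A\le1/2$, an odd integer $\ell>4A+1$, and integers $n_1,n_2$ with the following property. For $m\in\{A-1,A\}$, the set of sufficient sizes at $\delta=\delta_m$ is*
$$\{n_1+\ell i-4j:\ i,j\in\mathbb Z,\ j\ge1,\ i^2+Mj\le m\}\ \cup\ \{n:\ n\ge n_2\},$$
*and every member of the first set is smaller than $n_2-1$.*

The construction is in Appendix C.

Call a sufficient size *least conservative* if it maximizes $E(n)$ among sufficient sizes. Its guaranteed coverage is then as close to $1-\delta$ as possible.

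**Theorem 4.** *Let $a=0$. Take as input rationals $\varepsilon\in(0,1/2)$ and $b\in(1/4,1/3)$ in binary, and $\delta\le1/2$ in floating-point form. Under polynomial-time Turing reductions:*

*(I) computing the number of gaps is #P-hard;*

*(II) computing a least conservative sufficient size is NP-hard.*

Appendix D deduces this from Theorem 3 and the work of Manders and Adleman [6] on quadratic congruences.

Chen's scan solves both problems if it is continued until $2e^{-2n\varepsilon^2}$ falls below $E(n_{\min})$. Since $E(n)\ge4^{-n}$ for these inputs, this takes time polynomial in $1/\varepsilon$, $\ln(1/\delta)$ and the input length. Theorem 4 shows that this cannot be improved to a polynomial in the input length alone unless P = NP.

The encoding of $\delta$ matters here. Our instances have $\ln(1/\delta)\asymp1/\varepsilon$, so they give no hardness when $\delta$ is written as an ordinary fraction.

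## 5 Conclusion

For small absolute margins and $\delta\le1/2$, the minimum sample size is a threshold up to a single gap when $1/2\in[a,b]$. For every other fixed interval, some confidence level produces order $1/\varepsilon$ gaps. With $b$ as part of the input and $\delta$ in floating point, counting the gaps is #P-hard. We have not computed $\varepsilon_0$, treated relative error, or settled the bit complexity of $n_{\min}$.

## A Proof of Theorem 1

In all appendices, $\varepsilon$ is sufficiently small and constants do not depend on $\varepsilon$, $n$ or $\delta$. When $b<1/2$, the constants in the lemmas are uniform for $b$ in a compact subset of $(a,1/2)$. Lemmas 1–3 apply to any $[a,b]$.

Let $D(s,p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}$. For $p$ and $p+d$ in $(0,1)$, define
$$R(p,d)=\operatorname{sgn}(d)\sqrt{2D(p+d,p)}=d\,\rho(p,d),$$
$$\chi(p,d)=-\frac1{R(p,d)}\ln\Big[(1-p)\rho(p,d)\sqrt{\tfrac{p+d}{1-p-d}}\Big].$$
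These functions are analytic, including at $d=0$. Taylor expansion gives
$$\rho(p,d)=v^{-1/2}\Big(1-\frac{(1-2p)d}{6v}+O(d^2)\Big),\qquad\chi(\tfrac12,0)=-1.\tag{1}$$

The first lemma is a version of the uniform approximations of Temme [7] and Barndorff-Nielsen [8]. We prove it with the error term needed here.

**Lemma 1.** *For each compact $J\subset(0,1)$ there is $d_0>0$ such that, uniformly for large $n$, $p\in J$ and integers $h$ with $d=h/n-p\in[0,d_0]$,*
$$\Pr\{S\ge h\}=\bar\Phi\Big(\sqrt nR(p,d)+\frac{\chi(p,d)}{\sqrt n}\Big)\Big(1+O\Big(\frac{d+n^{-1/2}}n\Big)\Big).$$

**Proof.** Choose $d_0$ so that $s=h/n$ stays in a compact subset of $(0,1)$ and $R(p,d)\le1/2$. We have $\Pr\{S\ge h\}=\Pr\{U\le p\}$, where $U$ has density proportional to $u^{h-1}(1-u)^{n-h}$, hence to $e^{-nD(s,u)}/u$.

The function $z=R(u,s-u)$ decreases in $u$, and $z\,dz=-(s-u)\,du/(u(1-u))$. So $Z=z(U)$ has density proportional to
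$$\exp(-nz^2/2-z\psi(z)),\qquad\psi(z)=\chi(u,s-u).$$
On $[-1,1]$, the function $\psi$ and its first two derivatives are uniformly bounded. Also $\Pr\{|Z|>1\}=O(e^{-n/3})$, because $e^{-D(s,u)/s}/u$ is bounded and the normalizing integral has order $n^{-1/2}$.

On $[-1,1]$ substitute $z^*=z+\psi(z)/n$. Then
$$e^{-nz^{*2}/2}\,dz^*=e^{-nz^2/2-z\psi}\,e^{-\psi^2/(2n)}(1+\psi'/n)\,dz.$$
Hence, on this range, the transformed variable has the $N(0,1/n)$ density multiplied by $c_n(1+O((|z^*|+1/n)/n))$, with $c_n$ independent of $z^*$. Comparing total masses gives $c_n=1+O(n^{-3/2})$.

Now integrate over $z^*\ge R(p,d)+\chi(p,d)/n$. The normal conditional mean of $|z^*|$ on this set is $O(d+n^{-1/2})$. The discarded mass is negligible because $R(p,d)\le1/2$. $\square$

From now on, $p$ lies in a compact subset of $(0,1)$ whenever the functions below are used, and $n\varepsilon^2$ is bounded away from zero. In particular $1/(n\varepsilon)=O(\varepsilon)$. For real $n$ and $|x|\le2$, put $d=\varepsilon+x/n$ and
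$$\zeta(n,p,x)=\sqrt nR(p,d)+\chi(p,d)/\sqrt n,\qquad T=\bar\Phi(\zeta),\qquad\tau=\ln T.$$
For integer $n$, Lemma 1 gives
$$E(n,p)=[T(n,p,x)+T(n,1-p,y)]\,(1+O(\varepsilon/n)),\tag{2}$$
where $x=\{-n(p+\varepsilon)\}$ and $y=\{n(p-\varepsilon)\}$. Note that $\varepsilon/n=O(\varepsilon^3)$ and $x+y\in\{r(n),r(n)+1\}$. At a breakpoint, $(x,y)$ equals $(0,r(n))$ or $(r(n),0)$.

Let $H=\phi/\bar\Phi$ and $\lambda=H(\varepsilon\sqrt{n/v})/\sqrt{nv}$, so that $\lambda\asymp\varepsilon$. Subscripts on $\zeta$, $T$ and $\tau$ denote partial derivatives.

**Lemma 2.**

*(i) $\tau_x=-\lambda(1+O(\varepsilon))$, $\ \tau_n=-\frac{\lambda\varepsilon}2(1+O(\varepsilon))$, and $\ \tau_p=n\lambda\varepsilon\big(\frac{1-2p}{2v}+O(\varepsilon)\big)$.*

*(ii) $\tau(n,p,x)-\tau(n,1-p,y)=n\varepsilon^3\big(\frac{1-2p}{3v^2}+O(\varepsilon)\big)+O(\varepsilon)$ for $|x|,|y|\le2$.*

*(iii) If $n\varepsilon^3\asymp1$, then $\lambda=(\varepsilon/v)(1+O(\varepsilon))$ and*
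$$\tau_{xx}=O(\varepsilon^3),\quad\tau_{xn}=O(\varepsilon^5),\quad\tau_{nn}=O(\varepsilon^6),\quad\tau_{xp}=O(\varepsilon),\quad\tau_{np}=O(\varepsilon^2).$$

**Proof.** By (1), up to factors $1+O(\varepsilon)$ we have $\zeta=\varepsilon\sqrt{n/v}$, $\zeta_x=(nv)^{-1/2}$ and $\zeta_n=\varepsilon/(2\sqrt{nv})$. Also $\zeta_p=-\varepsilon\sqrt{n/v}\,\big(\frac{1-2p}{2v}+O(\varepsilon)\big)$. Since $H(\zeta)\asymp\zeta$ and $0<H'<1$, the chain rule gives (i).

Put $\omega(\zeta)=\ln\bar\Phi(\zeta)+\zeta^2/2$. The expansion of Mills' ratio gives $\omega'=O(\zeta^{-1})$ and $\omega''=O(\zeta^{-2})$. We have
$$\tau=-nD(p+d,p)-\Big(R\chi+\frac{\chi^2}{2n}\Big)+\omega(\zeta).\tag{3}$$
Replacing $d$ by $\varepsilon$ changes the first term by $O(\varepsilon)$. The second term is $O(\varepsilon)$, and the third is $\omega(\varepsilon\sqrt{n/v})+O(\varepsilon)$. Thus (1) gives (ii).

For (iii), the formula for $\lambda$ follows from $H(\zeta)=\zeta+O(1/\zeta)$. The five listed derivatives of the first term of (3) are $O(n^{-1})$, $O(n^{-2})$, $O(n^{-3})$, $O(\varepsilon)$ and $O(\varepsilon^2)$. The second term is a smooth function of $(p,x/n,1/n)$, so it obeys the claimed bounds. Finally, differentiating $\zeta$ in $n$, $x$ or $p$ multiplies its bound by $O(1/n)$, $O(1/(n\varepsilon))$ or $O(1)$ respectively. Each second derivative of $\omega(\zeta)$ is therefore bounded by the product of the two corresponding factors. $\square$

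**Lemma 3.** *There is $c>0$ such that $E(n)\ge1/2$ whenever $n\varepsilon^2\le2c$. If $\varepsilon\to0$, $n\varepsilon^2\ge c$, and $p$ maximizes $E(n,\cdot)$ on $[a,b]$, then $\max_{[a,b]}v-v(p)\to0$.*

**Proof.** Fix an irrational $p_0\in(a,b)$. The coverage at $p_0$ is at most
$$(2n\varepsilon+1)\max_h\Pr\{S=h\}=O(\varepsilon\sqrt n+n^{-1/2}).$$
This is at most $1/2$ if $c$ is small, $n\varepsilon^2\le2c$, and $n$ exceeds a constant. For the finitely many remaining $n$, the coverage is zero once $\varepsilon$ is small.

For the second claim, suppose that along a subsequence $v(p)\to v_1<v_2=\lim\max v$. If $n\varepsilon^2\to\alpha<\infty$, the central limit theorem gives $E(n,p)\to2\bar\Phi(\sqrt{\alpha/v_1})$. When $v_1=0$, the limit is zero by Chebyshev's inequality. The point of largest variance gives a greater limit.

If $n\varepsilon^2\to\infty$, Bernstein's inequality gives $E(n,p)\le2\exp(-n\varepsilon^2/(2v_1+o(1)))$. At the point of largest variance, (2) gives $\exp(-n\varepsilon^2/(2v_2+o(1)))$. Both cases contradict maximality. $\square$

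For the rest of this appendix, $1/2\in[a,b]$. Adjoining the reflected interval does not change $E(n)$, so we assume that $[a,b]$ is symmetric about $1/2$. Suppose $n\varepsilon^2\ge c$. By Lemma 3, Chen's theorem and symmetry, some maximizer $p=1/2+o(1)$ is a breakpoint with $(x,y)=(0,r(n))$.

**Lemma 4.** *Let $n\varepsilon^2\ge c$. If $n-1,n,n+1$ lie in one block, then $E(n)<\max\{E(n-1),E(n+1)\}$. If $n,n+1$ lie in one block and $n\varepsilon^2\le2$, then $E(n)<E(n+1)$.*

**Proof.** It suffices to argue along subsequences with $\varepsilon\to0$. Let $h/n-\varepsilon$ be the maximizer just described, and let $k$ be the index of the block. For $|\nu-n|\le1$, put $p_\nu=h/\nu-\varepsilon$ and
$$P(\nu)=T(\nu,p_\nu,0),\qquad Q(\nu)=T(\nu,1-p_\nu,k-2\nu\varepsilon).$$
For integers $\nu$ in the block, $E(\nu,p_\nu)=(P+Q)(\nu)(1+O(\varepsilon/n))$. Since $p_\nu\to1/2$, Lemma 2(i) gives
$$(\ln P)'=-(\tfrac12+o(1))\lambda\varepsilon,\qquad(\ln Q)'=(\tfrac32+o(1))\lambda\varepsilon.$$

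*Case (i): $n\varepsilon^3$ is bounded.* Lemma 2(ii) gives $P/Q\to1$. Hence $(\ln(P+Q))'\asymp\varepsilon^2$. This outweighs the error $O(\varepsilon^3)$, so $E(n+1)>E(n)$.

*Case (ii): $n\varepsilon^3\to\infty$.* Along the two curves, $d$ equals $\varepsilon$ or $k/\nu-\varepsilon$. Thus the first two derivatives of $\zeta$ in $\nu$ are $O(\varepsilon n^{-1/2})$ and $O(\varepsilon n^{-3/2})$. It follows that $(\ln P)''$ and $(\ln Q)''$ are $O(\varepsilon^2/n)=o(\varepsilon^4)$. Hence $(P+Q)''\asymp\varepsilon^4(P+Q)$. Since $\varepsilon/n=o(\varepsilon^4)$, we obtain $E(n-1)+E(n+1)>2E(n)$. $\square$

**Lemma 5.** *If $n\varepsilon^2\ge c$ and $n'$ lies in the block following that of $n$, then $E(n')<E(n)$.*

**Proof.** Again let $\varepsilon\to0$. Write $t=n\varepsilon$, $r=r(n)$, $r'=r(n')$ and
$$\Delta=\varepsilon(n'-n)=\tfrac12(1+r-r')\in[\varepsilon,1).$$
Let $p\to1/2$ be a maximizer for $n'$ with $(x,y)=(0,r')$.

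By (1), $\partial_d\rho(1/2,0)=0$. Consequently
$$\zeta(n,p,x)=\frac{\rho(p,\varepsilon)}{\sqrt n}\,(t+x+\xi+o(\varepsilon)),\qquad\xi=\frac{\chi(p,\varepsilon)}{\rho(p,\varepsilon)}=-\tfrac12+o(1).$$
Apply the same formula to $n'=n(1+\Delta/t)$ and expand $(1+\Delta/t)^{-1/2}$. As $1/t=O(\varepsilon)$, we get for $0\le x\le1$
$$\zeta(n',p,x)=\zeta(n,p,x+\tfrac\Delta2)+\frac{\rho(p,\varepsilon)}{\sqrt n}\Big(\frac{\Delta(2-\Delta-4x)}{8t}+o(\varepsilon)\Big).$$
Since $H(\zeta)=O(\varepsilon\sqrt n)$, this implies
$$\tau(n',p,x)\le\tau(n,p,x+\tfrac\Delta2)+\begin{cases}o(\varepsilon^2),&x\le1/4,\\O(\varepsilon^2),&x>1/4.\end{cases}\tag{4}$$
The same holds with $1-p$ in place of $p$.

Put $V(x)=T(n,p,x)+T(n,1-p,r-x)$ and $x_0=\max\{0,\Delta-\frac12\}\in[0,r]$. Then
$$\tfrac\Delta2-x_0=\tfrac12\min\{\Delta,1-\Delta\},\qquad(r'+\tfrac\Delta2)-(r-x_0)\ge\tfrac12(1-\Delta)\ge\tfrac{r'}4.$$
We combine these bounds with (2), (4) and $-\tau_x\asymp\varepsilon$. If $r'>1/4$, the last bound absorbs the $O(\varepsilon^2)$ term in (4). For some constant $c_1>0$, the result is
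$$\ln E(n')\le\ln V(x_0)-c_1\varepsilon\min\{\Delta,1-\Delta\}+o(\varepsilon^2).\tag{5}$$

For sample size $n$, there are breakpoints of both kinds within $1/n$ of $p$. By Lemma 2(i), moving to either changes $\tau$ by $o(\varepsilon^2)$. Hence
$$\max\{V(0),V(r)\}\le E(n)(1+o(\varepsilon^2)).\tag{6}$$
Moreover $T_{xx}=\phi(\zeta)(\zeta\zeta_x^2-\zeta_{xx})$ and $\zeta_{xx}=O(n^{-3/2})$. Thus $V''\asymp\varepsilon^2V$, and $V$ is convex.

If $1-\Delta$ stays away from zero, the negative term in (5) is at most $-c_1\varepsilon^2$, and (6) finishes the proof. If $\Delta\to1$, then $r\to1$ and $x_0\to1/2$. The bound on $V''$ then puts $\ln V(x_0)$ below $\ln\max\{V(0),V(r)\}$ by at least a constant multiple of $\varepsilon^2$, which again suffices. $\square$

We can now assemble Theorem 1. By Lemma 3, a block containing a sufficient size lies in the range $n\varepsilon^2\ge c$. Lemma 5 gives (I).

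Within such a block, Lemma 4 shows that $E(n)\ge E(n-1)$ implies $E(n+1)>E(n)$. So $E$ first decreases and then increases, with either phase possibly empty, and the sufficient sizes in the block form an interval. With (I), this proves the first two sentences of (II). On the block containing $\lceil\varepsilon^{-2}\rceil$, $E$ is strictly increasing, and it is below $1/2$ by Hoeffding's inequality. Taking $\delta$ equal to its value at the second element proves the last sentence.

For (III), use (I) and bisection over $k\le2+\varepsilon^{-1}\ln(2/\delta)$ to find the first block $k$ whose first element is sufficient. All later blocks are wholly sufficient, and all blocks before $k-1$ are wholly insufficient. In each of the two remaining blocks, bisection on the sign of $E(n+1)-E(n)$ locates a sufficient size if there is one. Two further bisections find the ends of the sufficient interval. $\square$

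## B Proof of Theorem 2

Here $b<1/2$, and $v$ and $\lambda$ are evaluated at $p=b$. Put
$$\beta=b+\varepsilon,\qquad f(n)=\{n\beta\},\qquad\gamma_n=\frac{\lambda\varepsilon(1-2b)}{2v}\asymp\varepsilon^2,$$
$$F(n)=T(n,b,0)+T(n,1-b,r(n)),\qquad w(n)=\frac{T(n,1-b,r(n))}{F(n)}.$$
Within a block we regard $F$ as a smooth function of real $n$. By Lemma 2,
$$(\ln F)'=\tfrac12\lambda\varepsilon\,(4w-1+O(\varepsilon)),\tag{7}$$
$$\ln\frac{1-w}w=\frac n{N^*}(\ln3+O(\varepsilon))+O(\varepsilon),\qquad N^*=\frac{3v^2\ln3}{(1-2b)\varepsilon^3}.\tag{8}$$
When $n$ changes by $O(1/\varepsilon)$, even across blocks, $w$ changes by $O(\varepsilon)$ and $\lambda$ changes by a factor $1+O(\varepsilon)$.

**Lemma 6.** *For $n\varepsilon^2\ge c$, we have $\ln E(n)=\ln F(n)+O(\varepsilon^2)$ and*
$$\ln E(n)\ge\ln F(n)-\gamma_nf(n)-O(\varepsilon^3).\tag{9}$$
*There is a constant $C_1$ such that (9) is an equality up to $O(\varepsilon^3)$ whenever $w(n)\le1/3$ and $f(n)\le1-C_1\varepsilon$.*

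**Proof.** By Lemma 3, a maximizer satisfies $p=b-o(1)$. Increasing such a $p$ by $1/n$ leaves $x$ and $y$ in (2) unchanged. By Lemma 2(i), it raises the logarithms of both terms by $(1+o(1))\gamma_n$, which outweighs the error in (2). So the maximizer has the form $b-g/n$ with $0\le g<1$.

At a point of this form, $x=\{g-f(n)\}$ and $y\ge r(n)-x$. Lemma 2(i) gives
$$\ln E(n,b-g/n)\le\ln F(n)-\gamma_ng-\lambda(1-2w+O(\varepsilon))x+O(\varepsilon^3),$$
with equality when $g=f(n)$. This proves (9). It also proves the first claim, since $1-2w\ge-O(\varepsilon)$ by (8).

Now let $w\le1/3$ and $f(n)\le1-C_1\varepsilon$. If $g\ge f(n)$, the two subtracted terms total at least $\gamma_nf(n)$. If $g<f(n)$, then $x\ge C_1\varepsilon$, and they total at least $C_1\lambda\varepsilon/4$. This exceeds $\gamma_n$ when $C_1$ is large. $\square$

Call $n$ *regular* if $f(n)\le1-C_1\varepsilon$.

**Lemma 7.** *There are constants $C_2,c_2>0$ with the following properties for $n\varepsilon^2\ge c$.*

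*(i) If $n'\ge n+C_2/\varepsilon$, then $\ln E(n')\le\ln E(n)-\varepsilon$.*

*(ii) If $|w(n)-\frac14|\le c_2$, then $\ln E(n')\le\ln E(n)-c_2\varepsilon$ for all $n'$ in later blocks, and $\ln E(n')\ge\ln E(n)+c_2\varepsilon$ for all $n'$ in earlier blocks.*

**Proof.** Up to $O(\varepsilon)$, $\ln E(n)$ equals $\ln[T(n,b,0)+T(n,1-b,0)]$. This function decreases at a rate of order $\varepsilon^2$, which gives (i).

For (ii), first let $|n'-n|\le C_2/\varepsilon$. By (7), the total change of $\ln F$ inside the blocks between $n$ and $n'$ is at most $2c_2C_2\lambda+O(\varepsilon^2)$ in absolute value. At each block boundary, $r$ rises by $1-2\varepsilon$, so $\ln F$ falls by $\lambda w+O(\varepsilon^2)$. For small $c_2$, the claim follows from Lemma 6.

More distant $n'$ with $n'\varepsilon^2\ge c$ are covered by (i). For the others, $E(n')\ge1/2$, whereas $E(n)\to0$ because $n\asymp\varepsilon^{-3}$ by (8). $\square$

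Let $N_k=(k-\frac12)/(2\varepsilon)$ be the midpoint of block $k$, and let $s_k=(\ln F)'(N_k)$. Put
$$\gamma=\frac{(1-2b)\varepsilon^2}{2v^2},\qquad\kappa=\frac3{4(1-2b)}.$$

**Lemma 8.** *Consider the indices $k$ with $N^*/2\le N_k\le2N^*$.*

*(i) At the first index $-s_k\asymp\varepsilon^2$, and at the last $s_k\asymp\varepsilon^2$. Throughout, $s_{k+1}-s_k=O(\varepsilon^4)$. Changing $b$ by $O(\varepsilon^3)$ changes $s_k$ by $O(\varepsilon^4)$.*

*(ii) Suppose $s_k=O(\varepsilon^4)$, and put $L=\ln F(N_k)$. Then $w=\frac14+O(\varepsilon)$ on block $k$, and every regular $n$ in the block satisfies*
$$\ln E(n)=L+\gamma\big[\kappa\varepsilon^2(n-N_k)^2-f(n)+O(\varepsilon)\big].\tag{10}$$
*For the other $n$ in the block, (10) holds with $\ge$.*

**Proof.** The values at the two ends follow from (7) and (8). Write
$$(\ln F)'=(1-w)\mu_1+w\mu_2,\qquad\mu_1=\tau_n(n,b,0),\quad\mu_2=(\tau_n-2\varepsilon\tau_x)(n,1-b,r(n)).$$
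We have $r=1/2$ at every midpoint. Passing from $N_k$ to $N_{k+1}$ changes the logarithms of the two terms of $F$ by amounts that agree up to $O(\varepsilon^2)$, by Lemma 2(i). So $w$ changes by $O(\varepsilon^2)$. By Lemma 2(iii), $\mu_1$ and $\mu_2$ change by $O(\varepsilon^5)$. The same bounds hold when $b$ changes by $O(\varepsilon^3)$. Since $\mu_1,\mu_2=O(\varepsilon^2)$, (i) follows.

If $s_k=O(\varepsilon^4)$, then (7) gives $w=\frac14+O(\varepsilon)$. By Lemma 2(iii), on the block
$$(\ln F)''=w(1-w)(\mu_2-\mu_1)^2+O(\varepsilon^5)=\frac3{16}\Big(\frac{2\varepsilon^2}v\Big)^2+O(\varepsilon^5)=2\gamma\kappa\varepsilon^2+O(\varepsilon^5).$$
As $|n-N_k|\le1/(4\varepsilon)$, Taylor's formula yields
$$\ln F(n)=L+\gamma\kappa\varepsilon^2(n-N_k)^2+O(\varepsilon^3).$$
Finally $\gamma_n=\gamma+O(\varepsilon^3)$, so Lemma 6 gives (10). $\square$

By Lemma 8(i), some block has $s_k=O(\varepsilon^4)$. We call it *flat*. A *turn* is a maximal run of integers on which $\lfloor n\beta\rfloor$ is constant. Its first element has $f<\beta$, and its last has $f\ge1-\beta$. Only the last element can be irregular.

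**Lower bound in (I).** Fix a small $\eta>0$, take a flat block, and set $\ln\delta=L-\gamma(b+\eta)$. By (10), the first element of a turn is insufficient whenever it lies in the block. The last element $n$ of a turn is sufficient if it lies in the block, is regular, and satisfies
$$\kappa\varepsilon^2(n-N_k)^2\le1-2b-2\eta.$$
A gap then starts at $n+1$, unless $n$ ends the block. The number of last elements in the block satisfying this inequality is
$$\frac{2b}\varepsilon\min\Big\{\frac14,\sqrt{\frac{1-2b-2\eta}\kappa}\Big\}+O(1).$$

Only $o(1/\varepsilon)$ elements of the block are irregular. To see this, fix $m_0$ and suppose that $n$ and $n+m$ are irregular with $0<m<m_0$. Then $mb+m\varepsilon$ is within $C_1\varepsilon$ of an integer. Since $b$ is fixed, for small $\varepsilon$ this forces $mb\in\mathbb Z$ and then $m<C_1$. Thus any $m_0$ consecutive integers contain at most $C_1+1$ irregular ones, and $m_0$ is arbitrary.

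Letting $\varepsilon\to0$ and then $\eta\to0$ proves the lower bound.

**Upper bound in (I), and (II).** Take any sequence with $\varepsilon\to0$ and $\delta\le1/2$. By Lemmas 3 and 7(i), all gaps lie within $C_2/\varepsilon$ of $n_{\min}$, hence in a bounded number of blocks. Pass to a subsequence on which $w(n_{\min})\to w_\infty$.

*Case (i): $w_\infty\ne1/4$.* On each of these blocks, (7) shows that $\ln F$ is monotone, with slope of absolute value $\asymp\varepsilon^2$. Since $\ln E=\ln F+O(\varepsilon^2)$, the inequalities $E(n)<\delta$ and $F(n)<\delta$ agree at all but $O(1)$ of these integers. So there are $O(1)$ gaps.

*Case (ii): $w_\infty=1/4$.* By Lemma 7(ii), all gaps lie in the block of $n_{\min}$. If $n$ and $n+1$ are regular and lie in this block and in one turn, Lemma 6 and (7) give
$$\ln E(n+1)-\ln E(n)=-\gamma\beta+o(\varepsilon^2)<0.$$
Hence the sufficient sizes in the intersection of a turn with the block form an interval, whatever the status of the last element of the turn. Each turn therefore contains at most one size that immediately precedes a gap. The block meets $b/(2\varepsilon)+O(1)$ turns, which proves the upper bound.

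If the number of gaps diverges, only Case (ii) can occur, and (8) gives $n_{\min}\sim N^*$. We have $E(n_{\min})<\delta\le E(n_{\min}-1)$, and $\ln E(n)\sim-n\varepsilon^2/(2v)$ at both sizes. This proves (II). $\square$

## C Proof of Theorem 3

All constants here are absolute, because $a=0$ and $b$ stays near $1/4$.

**Choice of parameters.** Let $C_3$ be a large integer constant, and let $\ell$ be the least integer with $\ell\ge C_3A^2$ and $\ell\equiv3\pmod4$. Put
$$\varepsilon=1\Big/\Big\lceil\sqrt{3M\ell^3/2}\,\Big\rceil,\qquad\beta_0=\frac{\ell+1}{4\ell}.$$
Find a flat block $k$ for the endpoint $\beta_0-\varepsilon$. Let $n_1=\lfloor N_k\rfloor$, let $n_2$ be the first element of block $k+1$, and set
$$\beta=\frac{\lfloor n_1\beta_0\rfloor+1/(2\ell)}{n_1},\qquad b=\beta-\varepsilon.$$
Then $\beta-\beta_0=O(\varepsilon^3)$, so the block is still flat for $b$ by Lemma 8(i). Also $b\in(1/4,1/3)$ and $b=1/4+O(1/\ell)$. Hence
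$$\kappa\varepsilon^2M\ell^3=1+O(1/\ell).\tag{11}$$
For $m\in\{A-1,A\}$, choose $\delta_m$ in floating-point form with
$$\ln\delta_m=L+\frac\gamma{M\ell}\Big(m+\frac12-M\ell-\frac M2\Big)+O(\varepsilon^3).\tag{12}$$

**Running time.** The number $\log(1/\varepsilon)$ is at most linear in the input length. The function $\zeta$ is elementary, and $\zeta\asymp\varepsilon^{-1/2}$ in the range of Lemma 8. A fixed number of terms of the asymptotic series for Mills' ratio therefore gives $\ln F$ to within $O(\varepsilon^4)$ in polynomial time.

In this range $(\ln F)''=O(\varepsilon^4)$, so $\ln F(N_k+1)-\ln F(N_k)$ approximates $s_k$ to within $O(\varepsilon^4)$. Bisection on the signs of these approximations finds a flat block, by Lemma 8(i). The exponent and mantissa of $\delta_m$ need $O(\log(1/\varepsilon))$ bits.

**Sizes outside the block.** Both $\ln\delta_m$ and the values of $\ln E$ on block $k$ equal $L+O(\varepsilon^2)$. By Lemma 7(ii), all sizes in earlier blocks are insufficient and all $n\ge n_2$ are sufficient.

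**Sizes inside the block.** Since $\ell$ is odd, every $n$ in the block has a unique representation
$$n=n_1+\ell i-4j,\qquad i\in\mathbb Z,\quad1\le j\le\ell.$$
Modulo $1$, we have $n_1\beta\equiv1/(2\ell)$, $\ell\beta_0\equiv0$ and $4\beta_0\equiv1/\ell$. Also $(n-n_1)(\beta-\beta_0)=O(\varepsilon^2)$. Therefore
$$f(n)=1-\frac{j-1/2}\ell+O(\varepsilon^2).$$
In particular $n$ is regular, because $\varepsilon\le\ell^{-3/2}$. Define
$$W(n)=\frac{M\ell}\gamma(\ln E(n)-L)+M\ell+\frac M2.$$
Using (10), (11) and $\varepsilon M\ell=O(\sqrt{M/\ell})$, we obtain
$$W(n)=(1+O(1/\ell))\Big(i-\frac{4j}\ell\Big)^2+Mj+O(\sqrt{M/\ell}).$$
If either $W(n)$ or $i^2+Mj$ is at most $A+1$, then $j=O(A)$ and $i=O(\sqrt A)$. In that case
$$|W(n)-i^2-Mj|=O\big(A^{3/2}/\ell+\sqrt{A/\ell}\big)\le\tfrac18$$
for large $C_3$. By (12), $E(n)<\delta_m$ holds exactly when $W(n)$ is below a threshold lying within $1/8$ of $m+\frac12$. It follows that $n$ is sufficient if and only if $i^2+Mj\le m$, and also that $\delta_{A-1}<\delta_A$.

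Conversely, any pair with $j\ge1$ and $i^2+Mj\le A$ has $j\le\ell$ and
$$|\ell i-4j|\le2\ell\sqrt A<\frac1{8\varepsilon}.$$
So it corresponds to an element of the block smaller than $n_2-1$. $\square$

## D Proof of Theorem 4

For integers $M\ge1$, $X\ge0$ and $A_0$ given in binary, let $Z(A_0,M,X)$ count the integers $i$ with $|i|\le X$ and $i^2\equiv A_0\pmod M$. Manders and Adleman [6] proved that deciding whether $Z>0$ is NP-complete. The next lemma adapts their construction to counting.

**Lemma 9.** *Computing $Z$ is #P-hard.*

**Proof.** Counting the solutions of a subset sum instance is #P-hard [9]. Equivalently, given positive integers $g_1,\dots,g_m$ and an integer $g_0$ with $|g_0|\le\sum_{j\ge1}g_j$, it is #P-hard to count the $\alpha\in\{-1,1\}^m$ with $\sum_{j\ge1}\alpha_jg_j=g_0$.

Let $q$ be the least power of $2$ exceeding $2\sum_{j\ge1}g_j$. The equation is equivalent to the same congruence modulo $q$. Let $P_j$ be the least power of the $j$th odd prime exceeding $4mq$, and put $M=\prod_jP_j$.

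Choose $e_j\in[1,2q]$ prime to $P_j$ such that $\theta_j=e_jM/P_j\equiv g_j\pmod q$. The congruence has two solutions in this range, differing by $q$, so at least one is prime to $P_j$. Then $\Theta=\sum_j\theta_j$ is less than $M/2$ and prime to $M$.

Modulo $P_j$, the sum $\sum_l\alpha_l\theta_l$ equals $\alpha_j\Theta$. By the Chinese remainder theorem, these $2^m$ sums are distinct and are exactly the square roots of $\Theta^2$ modulo $M$ in $(-M/2,M/2)$. We must count those roots $z$ with $z\equiv g_0\pmod q$.

Choose $u\in[1,q]$ with $uM\equiv-g_0\pmod q$, and write $z=qi-uM$. The required number is the number of integers $i$ with
$$i^2\equiv\Theta^2q^{-2}\pmod M,\qquad(u-\tfrac12)M/q<i<(u+\tfrac12)M/q.$$
This is half the difference of two values of $Z$. $\square$

To prove Theorem 4, take an instance $(A_0,M,X)$ and choose $A\equiv A_0\pmod M$ with $A-M\le X^2<A$. Then $Z(A_0,M,X)$ is the number of integer solutions of
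$$i^2+Mj=A,\qquad j\ge1.\tag{13}$$
If $A<M$, there are none. Otherwise apply Theorem 3.

No two members of the first set in Theorem 3 are consecutive, because $\ell>4A+1$. All are below $n_2-1$. Thus each is followed by a gap, and every gap arises in this way. The number of gaps at $\delta_m$ is therefore the number of pairs with $j\ge1$ and $i^2+Mj\le m$. The difference between the counts at $\delta_A$ and $\delta_{A-1}$ equals $Z$, and Lemma 9 gives (I).

The sizes with $\delta_{A-1}\le E(n)<\delta_A$ correspond exactly to the solutions of (13). If there is a solution, every least conservative size at $\delta_A$ is among these sizes. Given a least conservative $n$, write $n=n_1+\ell i-4j$ with $1\le j\le\ell$ and test (13). This decides whether $Z>0$, which proves (II). $\square$
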